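# A direct proof of strong convergence of hybrid viscosity iterations for nonexpansive mappings and m-accretive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short common proof of the two strong convergence theorems of Ceng, Wen and Yao on hierarchical variational inequalities, one for a countable family of nonexpansive mappings and one for zeros of an m-accretive operator. As in their paper, the iterations run in a closed linear subspace of a reflexive Banach space with normal structure and a uniformly Gâteaux differentiable norm, and we keep their conditions on the step sizes. The proof averages the iterates with weights given by the step sizes. It uses no auxiliary path of approximate fixed points and no weak continuity of the duality mapping.

**Keywords.** Nonexpansive mapping; Accretive operator; Viscosity approximation; Weighted mean.

**2020 Mathematics Subject Classification.** 47H09, 47H06, 47J25.

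## 1. Introduction

Let $X$ be a real Banach space whose norm is uniformly Gâteaux differentiable: for each unit vector $y$, the limit $\lim_{t\to0}(\|x+ty\|-\|x\|)/t$ exists uniformly over unit vectors $x$. For $x\in X$, write $J(x)$ for the unique functional with $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$. A mapping is nonexpansive if it is $1$-Lipschitz, and $\operatorname{Fix}(T)$ denotes the fixed point set of $T$.

Given a contraction $f$, a strongly positive linear operator $A$ and a fixed point set $F$, the hierarchical variational inequality asks for $x^*\in F$ with
$$\langle (A-f)x^*,J(x^*-q)\rangle\le0,\qquad\forall q\in F.\tag{1.1}$$
Iterative methods for such problems descend from those of Moudafi [8] and Yamada [17]. Following Cai and Bu [3] and Qin, Cho and Wang [10], Ceng, Wen and Yao [4, Theorems 3.1 and 3.2] proved strong convergence of two such methods in reflexive spaces of this kind with normal structure.

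The established proof in these spaces has three stages.

1. Construct a path such as $x_t=tf(x_t)+(I-tA)Tx_t$, and prove that it converges to a point $x^*$ as $t\to0$. This goes back to Reich [11] and Takahashi and Ueda [15]. One minimizes a Banach limit of squared distances and finds a fixed point among the minimizers.
2. Compare the iterates with the path, letting first $k\to\infty$ and then $t\to0$, to obtain $\limsup_k\langle(f-A)x^*,J(x_k-x^*)\rangle\le0$. See Shioji and Takahashi [12] and Xu [16].
3. Conclude from a scalar recursion.

The first theorem of [4] is proved in this way, with stage 2 quoted from [3]. In the second, stage 2 is replaced by an argument that assumes weak sequential continuity of $J$. The streamlined treatments of related iterations by Chancelier [5] and by Aoyama and Toyoda [1, Lemmas 2.2 and 2.3] also rest on the path. Suzuki [13] reduces viscosity iterations to Halpern iterations, whose convergence is then needed. Kohlenbach and Leuştean [7] remove the Banach limits from the argument of [12], but keep the path.

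In this paper we dispense with both the path and the comparison. The scalar recursion of stage 3 defines a mean $L$ on bounded sequences, and we apply the minimization argument of [11, 15] to the iterates, using this mean. The recursion then forces the minimum to be zero and identifies the minimizer as the solution of (1.1). One lemma thus replaces the three stages, and both theorems of [4] follow by checking its hypotheses.

The minimization device is borrowed, and it has also been applied to Banach limits of the iterates themselves, for instance by Chidume and his coauthors. Our contribution is the choice of a mean adapted to the step sizes, which we have not found in earlier work. Apart from textbook facts, everything we use is proved below, including Kirk's fixed point theorem.

## 2. Preliminaries

The following assumptions hold throughout.

- $X$ is a real reflexive Banach space with a uniformly Gâteaux differentiable norm and normal structure. The latter means that every bounded convex set $K$ with more than one point contains an $x$ with $\sup_{y\in K}\|x-y\|<\operatorname{diam}K$.
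- $C\subset X$ is nonempty, closed and convex, and $C\pm C\subset C$. Being a convex additive subgroup, $C$ is a linear subspace.
- $f:C\to C$ is a contraction with coefficient $\alpha\in(0,1)$.
- $A:C\to C$ is bounded and linear, and $\langle Ax,J(x)\rangle\ge\bar\gamma\|x\|^2$ on $C$ for some $\bar\gamma>\alpha$.

Put $G=A-f$ and $\mu=(\bar\gamma-\alpha)/2$. Then
$$\langle Gx-Gy,J(x-y)\rangle\ge2\mu\|x-y\|^2,\qquad\forall x,y\in C.\tag{2.1}$$
If $p$ and $p'$ both solve (1.1), adding their inequalities and using (2.1) gives $p=p'$. So (1.1) has at most one solution.

We need two standard properties of $J$; see [14]. For each $v\in X$, the function $x\mapsto\langle v,J(x)\rangle$ is uniformly continuous on bounded sets. Also,
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle,\qquad\forall x,y\in X.\tag{2.2}$$

If $\mathscr A$ is m-accretive, its resolvents $J_r=(I+r\mathscr A)^{-1}:X\to D(\mathscr A)$, $r>0$, are nonexpansive, and $\operatorname{Fix}(J_r)=\mathscr A^{-1}0$. The resolvent identity $J_rx=J_s\big(\frac srx+(1-\frac sr)J_rx\big)$, see [2], gives
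$$\|J_rx-J_sx\|\le|1-s/r|\,\|x-J_rx\|,\qquad\forall r,s>0.\tag{2.3}$$

**Proposition 2.1** (Kirk [6]). *A nonexpansive self-mapping $T$ of a nonempty bounded closed convex set $K\subset X$ has a fixed point.*

*Proof.* By weak compactness and Zorn's lemma, $K$ contains a minimal nonempty closed convex $T$-invariant set $K_0$. Minimality gives $K_0=\overline{\operatorname{conv}}\,T(K_0)$. Suppose $K_0$ is not a point. Then for some $r<\operatorname{diam}K_0$ the closed convex set $K_1=\{x\in K_0:K_0\subset\bar B(x,r)\}$ is nonempty. For $x\in K_1$ we have $T(K_0)\subset\bar B(Tx,r)$, hence $Tx\in K_1$. Thus $K_1=K_0$ and $\operatorname{diam}K_0\le r$, a contradiction. □

**Lemma 2.1.** *There is $t_0>0$ such that $\|I-tA\|+\alpha t\le1-\mu t$ for $0\le t\le t_0$. Consequently, for these $t$ and any nonexpansive $S:C\to C$, the mapping*
$$\Phi_{t,S}=(I-tA)S+tf$$
*is $(1-\mu t)$-Lipschitz, and*
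$$\|\Phi_{t,S}x-q\|\le(1-\mu t)\|x-q\|+t\|Gq\|,\qquad\forall x\in C,\ q\in\operatorname{Fix}(S).\tag{2.4}$$

*Proof.* Pairing with $J(x)$ shows that $\|(I+tA)x\|\ge(1+t\bar\gamma)\|x\|$. Since $(I+tA)(I-tA)=I-t^2A^2$, we obtain
$$\|I-tA\|\le\frac{1+t^2\|A\|^2}{1+t\bar\gamma}=1-(\alpha+2\mu)t+O(t^2).$$
This gives the first assertion and the Lipschitz bound. For (2.4), note that $\Phi_{t,S}q=q-tGq$. □

Part (i) of the next lemma is the familiar scalar lemma of [16]. Part (ii) turns it into a mean.

**Lemma 2.2.** *Let $\{\lambda_k\}\subset[0,1]$ satisfy $\sum\lambda_k=\infty$. Consider real sequences such that*
$$s_{k+1}\le(1-\lambda_k)s_k+\lambda_ka_k+\delta_k\quad\text{for all large }k,\tag{2.5}$$
*where $\{a_k\}$ is bounded, $\delta_k\ge0$ and $\sum\delta_k<\infty$.*

(i) *Then $\limsup s_k\le\limsup a_k$.*

(ii) *For each free ultrafilter $\mathcal U$ on $\mathbb N$ there is a linear functional $L$ on $\ell^\infty$, depending only on $\mathcal U$ and $\{\lambda_k\}$, such that $\liminf a_k\le L_ka_k\le\limsup a_k$ for all $a\in\ell^\infty$, and*
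$$\lim_{\mathcal U}s_n\le L_ka_k$$
*whenever $\{s_k\}$ is bounded and satisfies (2.5). Here $L_ka_k$ stands for $L(a)$.*

*Proof.* (i) Let $c>\limsup a_k$. For large $N$ and $n>N$, induction gives
$$s_n-c\le(s_N-c)\prod_{k=N}^{n-1}(1-\lambda_k)+\sum_{k\ge N}\delta_k.$$
Let $n\to\infty$ and then $N\to\infty$.

(ii) For $a\in\ell^\infty$ define
$$m_0=0,\qquad m_{k+1}=(1-\lambda_k)m_k+\lambda_ka_k,\qquad L(a)=\lim_{\mathcal U}m_n.$$
The sequence $\{m_n\}$ is bounded and depends linearly on $a$. Applying (i) to $\pm m_n$ gives the two bounds on $L(a)$. If (2.5) holds, then $s_{k+1}-m_{k+1}\le(1-\lambda_k)(s_k-m_k)+\delta_k$ for large $k$, so $\limsup(s_n-m_n)\le0$ by (i). □

In particular, $L$ preserves order, fixes constants and vanishes on null sequences.

## 3. Convergence of the iterative algorithms

We begin with the lemma common to both algorithms.

**Lemma 3.1.** *Let $T:C\to C$ be nonexpansive with $F=\operatorname{Fix}(T)\ne\emptyset$. Let $\{x_k\}$ and $\{z_k\}$ be bounded sequences in $C$ with*
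$$x_{k+1}-z_k\to0,\qquad z_k-Tz_k\to0,$$
*and let $h_k>0$ satisfy $\sum h_k=\infty$. Suppose that for every $q\in F$ there are $\varepsilon_k\to0$ and summable $\delta_k\ge0$ such that, for all large $k$,*
$$\|x_{k+1}-q\|^2\le\|x_k-q\|^2-2h_k\langle Gz_k,J(z_k-q)\rangle+h_k\varepsilon_k+\delta_k.\tag{3.1}$$
*Then (1.1) has a unique solution, and $\{x_k\}$ converges strongly to it.*

*Proof.* Put $\lambda_k=2\mu h_k/(1+2\mu h_k)$. Since $\lambda_k\ge\frac12\min\{1,2\mu h_k\}$, we have $\sum\lambda_k=\infty$. Fix a free ultrafilter $\mathcal U$ and take $L$ from Lemma 2.2. For $q\in F$ set
$$\psi_q(z)=\|z-q\|^2-\mu^{-1}\langle Gz,J(z-q)\rangle.$$
Add $2\mu h_k\|x_{k+1}-q\|^2$ to both sides of (3.1) and divide by $1+2\mu h_k$. As $\|x_{k+1}-q\|^2=\|z_k-q\|^2+o(1)$, the result is
$$\|x_{k+1}-q\|^2\le(1-\lambda_k)\|x_k-q\|^2+\lambda_k\big(\psi_q(z_k)+o(1)\big)+\delta_k.$$
Hence
$$\lim_{\mathcal U}\|x_n-q\|^2\le L_k\psi_q(z_k),\qquad\forall q\in F.\tag{3.2}$$
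We use (3.2) twice, first to find a limit and then to identify it.

The function $\varphi(y)=L_k\|z_k-y\|^2$ is continuous, convex and coercive on $C$. By reflexivity, its minimizers form a nonempty bounded closed convex set. This set is $T$-invariant, because $\|z_k-Ty\|\le\|z_k-y\|+o(1)$ implies $\varphi(Ty)\le\varphi(y)$. By Proposition 2.1, some minimizer $p$ lies in $F$. For $t>0$, (2.2) gives
$$0\le\varphi(p-tGp)-\varphi(p)\le2t\,L_k\langle Gp,J(z_k-p+tGp)\rangle.$$
Divide by $2t$ and let $t\to0$. The uniform continuity of $\langle Gp,J(\cdot)\rangle$ on bounded sets yields $L_k\langle Gp,J(z_k-p)\rangle\ge0$. On the other hand, by (2.1),
$$\psi_p(z)\le-\|z-p\|^2-\mu^{-1}\langle Gp,J(z-p)\rangle.$$
So (3.2) with $q=p$ gives
$$0\le\lim_{\mathcal U}\|x_n-p\|^2\le-\varphi(p)\le0.$$
Thus $x_n\to p$ in norm along $\mathcal U$, and $\varphi(p)=0$.

Now let $q\in F$ be arbitrary. The function $\psi_q$ is continuous, and bounded on bounded sets. So for each $\eta>0$ there is $M$ such that
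$$|\psi_q(z_k)-\psi_q(p)|\le\eta+M\|z_k-p\|^2\qquad\text{for all }k.$$
Since $\varphi(p)=0$, it follows that $L_k\psi_q(z_k)=\psi_q(p)$. Then (3.2) reads $\|p-q\|^2\le\psi_q(p)$, that is, $\langle Gp,J(p-q)\rangle\le0$.

Therefore $p$ is the unique solution of (1.1), and in particular it does not depend on $\mathcal U$. Every infinite set of indices belongs to a free ultrafilter, so $x_n\to p$. □

The first theorem concerns a countable family of nonexpansive mappings.

**Theorem 3.1.** *Let $X,C,f,A$ be as in Section 2. Let $T_k:C\to C$, $k\ge0$, be nonexpansive mappings that converge to $T$ uniformly on bounded sets, and suppose that $F=\operatorname{Fix}(T)=\bigcap_k\operatorname{Fix}(T_k)$ is nonempty. Let $\{\alpha_k\},\{\beta_k\},\{\gamma_k\}\subset(0,1)$ satisfy*

(i) *$\alpha_k\to0$ and $\beta_k\to0$;*

(ii) *$\limsup\gamma_k/\alpha_k<\infty$ and $\sum\alpha_k/(\alpha_k+\beta_k)=\infty$.*

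*Consider the iteration*
$$\begin{cases}y_k=\alpha_kf(y_k)+\beta_kx_k+((1-\beta_k)I-\alpha_kA)T_ky_k,\\ x_{k+1}=\gamma_kf(y_k)+(I-\gamma_kA)T_ky_k.\end{cases}\tag{3.3}$$
*For all large $k$, the first equation has exactly one solution $y_k\in C$ for each $x_k\in C$. Every sequence $\{x_k\}\subset C$ generated by (3.3) converges strongly to the unique solution of (1.1).*

*Proof.* By (i) and (ii), both $t_k=\alpha_k/(1-\beta_k)$ and $\gamma_k$ tend to $0$. Choose $N$ so that they are at most $t_0$ for $k\ge N$. For these $k$, (3.3) says that $y_k$ is the unique fixed point of the contraction
$$y\mapsto\beta_kx_k+(1-\beta_k)\Phi_{t_k,T_k}y,$$
and that $x_{k+1}=\Phi_{\gamma_k,T_k}y_k$.

Fix $q\in F$, and let $B$ be the closed ball in $C$ with center $q$ and radius $\max\{\|x_N-q\|,\|Gq\|/\mu\}$. By (2.4), both $\Phi_{t_k,T_k}$ and $\Phi_{\gamma_k,T_k}$ map $B$ into itself. If $x_k\in B$, so does the contraction above, and hence $y_k,x_{k+1}\in B$. Thus $\{x_k\}$, $\{y_k\}$ and $\{T_ky_k\}$ are bounded.

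In terms of the bounded sequence $g_k=AT_ky_k-f(y_k)$, the iteration is
$$y_k=\beta_kx_k+(1-\beta_k)T_ky_k-\alpha_kg_k,\qquad x_{k+1}=T_ky_k-\gamma_kg_k.$$
So $y_k-T_ky_k\to0$, and therefore
$$x_{k+1}-y_k\to0,\qquad y_k-Ty_k\to0,\qquad g_k-Gy_k\to0.$$
By (2.2) and the convexity of $\|\cdot\|^2$,
$$\|y_k-q\|^2\le\beta_k\|x_k-q\|^2+(1-\beta_k)\|y_k-q\|^2-2\alpha_k\langle g_k,J(y_k-q)\rangle.$$
Put $h_k=\alpha_k/\beta_k$, so that $\sum h_k=\infty$ by (ii). Rearranging, and using $\|x_{k+1}-q\|\le\|y_k-q\|+\gamma_k\|g_k\|$, we get
$$\|x_{k+1}-q\|^2\le\|x_k-q\|^2-2h_k\langle g_k,J(y_k-q)\rangle+O(\gamma_k).$$
Since $\gamma_k/h_k=\beta_k\gamma_k/\alpha_k\to0$ and $g_k-Gy_k\to0$, this is (3.1) with $z_k=y_k$. The limit mapping $T$ is nonexpansive, so Lemma 3.1 applies. □

The second theorem concerns an iteration with errors for an m-accretive operator.

**Theorem 3.2.** *Let $X,C,f,A$ be as in Section 2, where $C=\overline{D(\mathscr A)}$ for an m-accretive operator $\mathscr A$ in $X$ with $F=\mathscr A^{-1}0\ne\emptyset$. Let $\{u_k\},\{v_k\}\subset C$ be bounded, let $r_k\ge\tilde r>0$, and let $\{\alpha_k\},\{\beta_k\}\subset(0,1)$. Assume that*

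(i) *$\sum\alpha_k<\infty$, $\beta_k\to0$ and $\sum\beta_k=\infty$;*

(ii) *$\sum|\beta_k-\beta_{k-1}|<\infty$ or $\beta_{k-1}/\beta_k\to1$;*

(iii) *$\sum\|u_k\|<\infty$ and $\sum|r_k-r_{k-1}|<\infty$.*

*Then, for each $x_0\in C$, the sequence $\{x_k\}$ defined by*
$$\begin{cases}y_k=(I-\alpha_kA)f(x_k)+\alpha_kJ_{r_k}(x_k+v_k),\\ x_{k+1}=(I-\beta_kA)J_{r_k}(x_k+u_k)+\beta_ky_k\end{cases}\tag{3.4}$$
*converges strongly to the unique solution of (1.1).*

*Proof.* All estimates below are for large $k$, so that $\beta_k\le t_0$. Put $S_k=\Phi_{\beta_k,J_{r_k}}$. Then $x_{k+1}=S_kx_k+e_k$, where
$$e_k=(I-\beta_kA)\big(J_{r_k}(x_k+u_k)-J_{r_k}x_k\big)+\alpha_k\beta_k\big(J_{r_k}(x_k+v_k)-Af(x_k)\big).$$
Fix $q\in F$. For some constant $M$ we have $\|e_k\|\le\|u_k\|+M\alpha_k\beta_k(1+\|x_k-q\|)$. Once $M\alpha_k\le\mu/2$, (2.4) gives
$$\|x_{k+1}-q\|\le(1-\tfrac12\mu\beta_k)\|x_k-q\|+\beta_k(\|Gq\|+\tfrac12\mu)+\|u_k\|.$$
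By Lemma 2.2(i), $\{x_k\}$ is bounded, and hence $\sum\|e_k\|<\infty$.

Next, observe that
$$S_kx-S_{k-1}x=(I-\beta_kA)(J_{r_k}x-J_{r_{k-1}}x)+(\beta_k-\beta_{k-1})(f(x)-AJ_{r_{k-1}}x).$$
Take $x=x_{k-1}$ and use (2.3) and Lemma 2.1. For some constant $M'$,
$$\|x_{k+1}-x_k\|\le(1-\mu\beta_k)\|x_k-x_{k-1}\|+M'\big(|\beta_k-\beta_{k-1}|+|r_k-r_{k-1}|\big)+\|e_k\|+\|e_{k-1}\|.$$
By (ii), $|\beta_k-\beta_{k-1}|$ is summable or is $o(\beta_k)$. In either case Lemma 2.2(i) gives $x_{k+1}-x_k\to0$.

In terms of the bounded sequence $g_k=AJ_{r_k}x_k-f(x_k)$, the iteration is
$$x_{k+1}=J_{r_k}x_k+e_k-\beta_kg_k.$$
So $x_k-J_{r_k}x_k\to0$ and $g_k-Gx_{k+1}\to0$. Let $T$ be the restriction of $J_{\tilde r}$ to $C$. Then $\operatorname{Fix}(T)=F$, and (2.3) gives $\|x_k-Tx_k\|\le2\|x_k-J_{r_k}x_k\|\to0$. Finally, by (2.2),
$$\|x_{k+1}-q\|^2\le(\|x_k-q\|+\|e_k\|)^2-2\beta_k\langle g_k,J(x_{k+1}-q)\rangle.$$
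This is (3.1) with $z_k=x_{k+1}$, $h_k=\beta_k$ and $\delta_k=O(\|e_k\|)$, so Lemma 3.1 applies. □

**Remark 3.1.** These results contain Theorems 3.1 and 3.2 of [4] in full.

(i) The hypothesis in [4] that $\sum_k\sup_{x\in D}\|T_{k+1}x-T_kx\|<\infty$ for bounded $D$ implies uniform convergence on $D$, since $\sup_{x\in D}\|Tx-T_kx\|$ is at most a tail of this series.

(ii) We have not needed the conditions $\bar\gamma-\alpha<1$ and $\bar\gamma\alpha<1$, or the weak sequential continuity of $J$ assumed in [4, Theorem 3.2]. Nor have we needed the identity $\|aI-bA\|=\sup_{\|x\|\le1}|\langle(aI-bA)x,J(x)\rangle|$, which [4] includes in the definition of strong positivity.

(iii) To solve for $y_k$ in (3.3) at every index, [4] assumes in its proof that $\alpha_k\|A\|\le1-\beta_k$. Together with the identity in (ii), this gives $\|(1-\beta_k)I-\alpha_kA\|\le1-\beta_k-\alpha_k\bar\gamma$. The contraction principle then applies for every $k$.

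**Remark 3.2.** Normal structure enters only through Proposition 2.1. The recent preprint [9] asserts the conclusion of that proposition in every reflexive space, which would make the hypothesis unnecessary. Our proofs do not rely on that result.
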